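\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algo}{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Singular Values and Optimal Low Rank Approximation\\ of a Matrix with a Discarded Block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Suppose that a rectangular block $D$ of a real matrix has been discarded and only a bound on its operator norm has been kept. We answer two questions:
\begin{itemize}
\item[] Which values can the $i$-th singular value of the original matrix take?
\item[] How well can the original matrix be approximated by a matrix of rank at most $i$ that is chosen without seeing $D$?
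\end{itemize}
The values fill an interval, and we express both its ends through the $i$-th eigenvalue of an explicit symmetric matrix with one scalar parameter. If both dimensions of $D$ exceed $i$, then a single approximant has the same worst-case operator norm error as the truncated SVD of the complete matrix. For rational data, membership in the interval can be decided in polynomial time. The corresponding problems for two discarded blocks, or for two singular values at once, are NP-hard.
\end{abstract}

\section{Introduction}
All matrices below are real, and $\|M\|$ is the operator norm. Singular values $\sigma_i(M)$, and eigenvalues $\lambda_i(H)$ of a symmetric matrix, are listed from the largest down. We write $[M]_i$ for a singular value decomposition of $M$ truncated after $i$ terms, so that $\|M-[M]_i\|=\sigma_{i+1}(M)$. Consider the $m\times n$ matrices, $m\geq n$,
\begin{equation}\label{R}
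R(D)=\begin{pmatrix}A&B\\ C&D\end{pmatrix},\qquad
R_0=\begin{pmatrix}A&B\\ C&0\end{pmatrix},
\end{equation}
where $D$ is $p\times q$ with $p,q\geq1$. The block $A$ need not be square. We fix $A,B,C$ and $\delta>0$, and call $D$ \emph{admissible} if $\|D\|\leq\delta$.

Kushkuley \cite{Ku} asks how the top singular values respond when $D$ is zeroed out. For tall sparse matrices he proposes to discard $D$ and approximate what is left (\cite{Ku}, Algorithm 2). Weyl's inequality (cf.\ e.g.\ \cite{HJ}) gives the basic guarantees
\[
|\sigma_i(R(D))-\sigma_i(R_0)|\leq\delta,\qquad
\|R(D)-[R_0]_i\|\leq\sigma_{i+1}(R_0)+\delta .
\]
Our purpose is to find the best guarantees that the data $A,B,C,\delta$ allow.

Let $E$ consist of the last $p$ columns of $I_m$ and $K$ of the last $q$ rows of $I_n$, so that $R(D)=R_0+EDK$. For an $m\times n$ matrix $M$ and a real $\gamma\neq0$ set
\[
\widehat M=\begin{pmatrix}0&M\\ M^T&0\end{pmatrix},\qquad
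H_\gamma(M)=\begin{pmatrix}\gamma\delta\,EE^T&M\\ M^T&\gamma^{-1}\delta\,K^TK\end{pmatrix},\qquad
H_\gamma=H_\gamma(R_0).
\]
If $D$ is admissible and $\gamma>0$, then
\[
|2x^TEDKy|\leq\gamma\delta\|E^Tx\|^2+\gamma^{-1}\delta\|Ky\|^2 ,
\]
which means that $H_{-\gamma}\leq\widehat{R(D)}\leq H_\gamma$ in the semidefinite order. Since $\lambda_i(\widehat M)=\sigma_i(M)$ for $i\leq n$, we get
\begin{equation}\label{easy}
\lambda_i(H_{-\gamma})\leq\sigma_i(R(D))\leq\lambda_i(H_\gamma),\qquad\gamma>0 .
\end{equation}
Both estimates become exact, for every $i$, when the parameter is optimized.

\begin{theorem}\label{range}
Let $1\leq i\leq n$. As $D$ runs over the admissible blocks, $\sigma_i(R(D))$ takes precisely the values in $[\ell_i,u_i]$, where
\[
\ell_i=\max\Big\{0,\ \sup_{\gamma<0}\lambda_i(H_\gamma)\Big\},\qquad
u_i=\inf_{\gamma>0}\lambda_i(H_\gamma).
\]
The value $u_i$ is attained by a block of rank at most $i$.
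\end{theorem}

\noindent Thus $u_{i+1}$ is the worst-case error of the truncated SVD, which has access to $D$. Without that access, the best error that can be guaranteed is
\[
\rho_i=\min_{\rank X\leq i}\ \max_{\|D\|\leq\delta}\|R(D)-X\| .
\]
The two numbers agree unless the block is thin, although the set of matrices $X$ is not convex and the error is not concave in $D$.

\begin{theorem}\label{minimax}
For $0\leq i<n$,
\begin{equation}\label{rho}
\rho_i=\min_{\gamma>0}\ \max\{\lambda_{i+1}(H_\gamma),\ \gamma\delta,\ \gamma^{-1}\delta\}.
\end{equation}
If $i<\min\{p,q\}$, then $\rho_i=u_{i+1}$, that is,
\begin{equation}\label{saddle}
\min_{\rank X\leq i}\ \max_{\|D\|\leq\delta}\|R(D)-X\|
=\max_{\|D\|\leq\delta}\ \min_{\rank X\leq i}\|R(D)-X\| .
\end{equation}
\end{theorem}

\noindent Equation (\ref{saddle}) compares worst cases. For an individual $D$ the truncated SVD of $R(D)$ can still be better.

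\begin{example}
Take $p=q=2$, $\delta=1$ and
\[
R_0=\begin{pmatrix}0&1&0\\1&0&0\\0&0&0\end{pmatrix}.
\]
For $\gamma>0$ the positive eigenvalues of $H_\gamma$ are $\gamma,\ 1/\gamma,\ \psi(\gamma),\ \psi(1/\gamma)$, where $\psi(t)=t/2+\sqrt{1+t^2/4}$. By symmetry we may assume $\gamma\geq1$. Then $\lambda_2(H_\gamma)=\max\{\gamma,\psi(1/\gamma)\}$, which is smallest at $\gamma=\sqrt2$. Hence $u_2=\rho_1=\sqrt2$. An extremal block is $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and an optimal $X$ keeps only the $(2,1)$ entry of $R_0$. Weyl's inequality gives the bound $2$, and the choice $\gamma=1$ gives $(1+\sqrt5)/2$. So the parameter matters even for symmetric data.
\end{example}

\noindent Several boundary cases of Theorem \ref{range} are classical. With no bound on $D$, the least norm of $R(D)$ was found by Parrott \cite{Pa} and by Davis, Kahan and Weinberger \cite{DKW}. The other singular values of such completions were studied by Gohberg, Rodman, Shalom and Woerdeman \cite{GRSW}. Demmel \cite{De} found the smallest change of a block that lowers the rank, which determines when $\ell_i=0$. The formula for $u_1$ amounts to Doyle's theorem on the structured singular value with two blocks \cite{Do}, or to the S-lemma. One-parameter formulas of a similar shape are known for the real perturbation values of a complex matrix \cite{BRQ}.

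For general $i$ and finite $\delta$ we know only of estimates. Those in \cite{Ku} include bounds on $\sigma_{k+1}$ for a $k\times k$ block $A$, and a bound for every $i$ that involves the singular vectors of $R(D)$ itself. Lazzarino, Al Daas and Nakatsukasa (\cite{LAN}, Theorem 4.1) treat general perturbations of $2\times2$ block matrices. In our setting their bound reads
\begin{equation}\label{LAN}
|\sigma_i(R(D))-\sigma_i(R_0)|\leq\frac{\delta\,\max\{\|B\|,\|C\|\}^2}{(\sigma_i(R_0)-2\delta)^2}
\qquad\text{if }\sigma_i(R_0)>2\delta .
\end{equation}
To our knowledge, the exact interval for general $i$ and the identity (\ref{saddle}) are new.

Theorem \ref{range} is proved in section 2, together with a polynomial time test and an explicit improvement of (\ref{LAN}). In section 3 we prove Theorem \ref{minimax} and show that the error $\rho_i$ is reached, to any accuracy, by truncating a diagonally rescaled copy of $R_0$. Section 4 contains the NP-hardness results. We begin with some facts about pairs of quadratic forms.

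\subsection{Preliminaries}
We identify symmetric matrices with quadratic forms, and use the Courant--Fischer theorem and Sylvester's law of inertia freely (cf.\ \cite{HJ}). For two forms $f,g$ on a finite dimensional real space, put $f_t=(1-t)f+tg$.

\begin{lemma}[Yuan \cite{Yu}]\label{yuan}
If every $f_t$, $0\leq t\leq1$, takes a positive value, then there is a vector $z$ with $f(z)>0$ and $g(z)>0$.
\end{lemma}

\begin{lemma}\label{forms}
If every $f_t$, $0\leq t\leq1$, has at least $r$ non-negative eigenvalues, then $f$ and $g$ are both non-negative on some subspace of dimension $r$.
\end{lemma}

\noindent Proof. The Grassmannian is compact, so it suffices to find such subspaces for pairs arbitrarily close to $(f,g)$. Add $\varepsilon I$ to both forms, and then perturb each by less than $\varepsilon$ in norm. In this way we may assume that every $f_t$ has at least $r$ positive eigenvalues, that $g$ is invertible, and that $g^{-1}f$ has distinct complex eigenvalues. The last two conditions fail only on a proper algebraic set.

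If $fz=\alpha gz$ and $fz'=\alpha'gz'$ with $\alpha\neq\alpha'$, then $z^Tgz'=z^Tfz'=0$. The space is therefore a direct sum of lines and planes, orthogonal with respect to both forms. There is a line for each real eigenvalue, and a plane with basis $\operatorname{Re}z,\operatorname{Im}z$ for each conjugate pair. Call a vector \emph{good} if both forms are positive on it. It is enough to find $r$ good vectors that come from disjoint groups of summands, since both forms are then positive definite on their span.

On a plane we have
\[
f_t(\operatorname{Re}z)+f_t(\operatorname{Im}z)=z^Tf_t\bar z=0,\qquad
z^Tf_tz=((1-t)\alpha+t)\,z^Tgz\neq0 .
\]
Here $z^Tgz\neq0$ because $g$ is invertible and $z$ is orthogonal to the other eigenvectors. So in this basis $f_t$ is a non-zero matrix of trace zero, and it has exactly one positive eigenvalue for every $t$. By Lemma \ref{yuan}, each plane contains a good vector.

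On a line, $f_t$ is an affine function of $t$. The set of $t\in[0,1]$ where it is positive is empty, or $[0,1]$, or of the form $[0,a)$ or $(b,1]$. Let $r_0$ be the number of planes plus the number of lines whose set is $[0,1]$. These summands give $r_0$ good vectors, so suppose that $s=r-r_0>0$.

Every $t\in[0,1]$ then lies in at least $s$ of the half-open intervals. Taking $t=0$ and $t=1$ shows that there are at least $s$ intervals of each kind. Order their ends as $a_1\geq a_2\geq\cdots$ and $b_1\leq b_2\leq\cdots$. We claim that
\[
a_j>b_{s+1-j},\qquad j=1,\dots,s .
\]
Otherwise $t=a_j$ would lie in at most $j-1$ intervals of the first kind and at most $s-j$ of the second, which is too few. Hence $[0,a_j)$ and $(b_{s+1-j},1]$ cover $[0,1]$. By Lemma \ref{yuan}, the sum of the two corresponding lines contains a good vector. This gives the remaining $s$ vectors. \qed

\begin{remark}
Li and Sze (\cite{LS}, Theorem 3.1) found the largest dimension of a complex subspace on which two Hermitian forms vanish. The Hermitian version of Lemma \ref{forms} can be deduced from their theorem, and the method above, a canonical form followed by a pairing of its scalar summands, is adapted from their proof. A separate argument is needed because their theorem fails over $\reals$, as the forms $x^2-y^2$ and $2xy$ show.
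\end{remark}

\noindent The admissible blocks are described by a single quadratic form on $\reals^n\times\reals^p$,
\begin{equation}\label{g}
g(y,w)=\delta^2\|Ky\|^2-\|w\|^2 .
\end{equation}

\begin{lemma}\label{graph}
If the form (\ref{g}) is non-negative on an $r$-dimensional subspace $Z$, then $Z=\{(y,DKy):y\in V\}$ for an $r$-dimensional subspace $V\subset\reals^n$ and an admissible $D$ of rank at most $r$.
\end{lemma}

\noindent Proof. On $Z$, the equation $Ky=0$ forces $w=0$. Hence $Z$ projects injectively onto a subspace $V\subset\reals^n$, and $Ky\mapsto w$ is a well defined linear map on $KV$ of norm at most $\delta$. Extend it by zero on $(KV)^\perp$. \qed

\section{The Range of a Singular Value}
The proof of Theorem \ref{range} does not use the zero block of $R_0$ or the special form of $E$ and $K$. It applies to any family $R_0+EDK$, $\|D\|\leq\delta$, and we will use this freedom in section 3.

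Fix $\mu>0$. Along with (\ref{g}), consider the forms
\begin{align*}
f(y,w)&=\|R_0y+Ew\|^2-\mu^2\|y\|^2,\\
h_\gamma(x,y)&=2x^TR_0y+\gamma\delta\|E^Tx\|^2+\gamma^{-1}\delta\|Ky\|^2-\mu\|x\|^2-\mu\|y\|^2 .
\end{align*}
The matrix of $h_\gamma$ is $H_\gamma-\mu I$, and $f(y,DKy)=\|R(D)y\|^2-\mu^2\|y\|^2$. Expanding the squares shows that for all $x,y,w$ and all $\gamma\neq0$
\begin{equation}\label{key}
\frac{f(y,w)}{\mu}+\frac{g(y,w)}{\gamma\delta}
=h_\gamma(x,y)+\frac{\|R_0y+Ew-\mu x\|^2}{\mu}-\frac{\|w-\gamma\delta E^Tx\|^2}{\gamma\delta}.
\end{equation}

\begin{lemma}\label{upper}
If $0<\mu<u_i$, then $\sigma_i(R(D))\geq\mu$ for some admissible $D$ of rank at most $i$.
\end{lemma}

\noindent Proof. Let $s>0$ and $\gamma=\mu/(s\delta)$. Since $\lambda_i(H_\gamma)>\mu$, the form $h_\gamma$ is positive definite on an $i$-dimensional space of pairs $(x,y)$. On this space put $w=\gamma\delta E^Tx$. By (\ref{key}), $(f+sg)(y,w)>0$ whenever $(x,y)\neq0$. In particular the map $(x,y)\mapsto(y,w)$ is injective there, and $f+sg$ has at least $i$ positive eigenvalues.

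This holds for all $s>0$. So the hypothesis of Lemma \ref{forms} holds with $r=i$ for $0<t<1$, and by continuity for $t=0,1$. Lemmas \ref{forms} and \ref{graph} give an admissible $D$ of rank at most $i$ with $\|R(D)y\|\geq\mu\|y\|$ on a subspace of dimension $i$. \qed

\begin{lemma}\label{lower}
If $\mu>\ell_i$, then $\sigma_i(R(D))\leq\mu$ for some admissible $D$.
\end{lemma}

\noindent Proof. Let $s>0$ and $\gamma=-\mu/(s\delta)$. Suppose that $f-sg$ is positive definite on a subspace of dimension $p+i$. On this subspace put $x=(R_0y+Ew)/\mu$, and impose the $p$ linear equations $w=\gamma\delta E^Tx$. A subspace of dimension at least $i$ remains. For its non-zero elements (\ref{key}) gives
\[
h_\gamma(x,y)=\mu^{-1}(f-sg)(y,w)>0 .
\]
The map $(y,w)\mapsto(x,y)$ is therefore injective on it, and $\lambda_i(H_\gamma)>\mu$. This contradicts $\mu>\ell_i$.

Hence $-f+sg$ has at least $(n+p)-(p+i-1)=n-i+1$ non-negative eigenvalues for every $s>0$. Apply Lemma \ref{forms} to $-f$ and $g$, and then Lemma \ref{graph}. We obtain an admissible $D$ with $\|R(D)y\|\leq\mu\|y\|$ on a subspace of dimension $n-i+1$. \qed

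\medskip
\noindent Proof of Theorem \ref{range}. The admissible blocks form a compact connected set, so the values of $\sigma_i(R(D))$ form a closed interval. It lies in $[\ell_i,u_i]$ by (\ref{easy}), and it contains $\ell_i$ by Lemma \ref{lower}. If $u_i=0$, then $D=0$ attains $u_i$. Otherwise let $\mu$ increase to $u_i$ in Lemma \ref{upper}, and use the compactness of the set of admissible blocks of rank at most $i$. \qed

\subsection{Computing the End Points}
The function $\gamma\mapsto\lambda_i(H_\gamma)$ need not be convex. Nevertheless, finitely many values of $\gamma$ suffice to test a given level $\mu$.

\begin{corollary}\label{poly}
For rational $A,B,C,\delta$ and $\mu\geq0$, each of the inequalities $u_i\geq\mu$ and $\ell_i\leq\mu$ can be decided in time polynomial in the bit size of the data.
\end{corollary}

\noindent Proof. We have $u_i<\mu$ if and only if $\lambda_i(H_\gamma)<\mu$ for some $\gamma>0$. Likewise $\ell_i>\mu$ if and only if $\lambda_i(H_\gamma)>\mu$ for some $\gamma<0$. Both conditions are open in $\gamma$, and both depend only on the inertia of $H_\gamma-\mu I$.

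Compute the bivariate polynomial $\det(zI-\gamma(H_\gamma-\mu I))$ by interpolation. Let $\pi(\gamma)$ be the coefficient of the lowest power of $z$ that occurs in it. On an interval free of zeros of $\gamma\pi(\gamma)$, the nullity of $H_\gamma-\mu I$ is constant, and hence so is its inertia. It remains to isolate the real zeros of $\gamma\pi(\gamma)$, pick a rational point in each complementary interval, and compute the inertia at these points. All these operations take polynomial time. \qed

\begin{remark}
In \cite{Ku} the block $A$ is $k\times k$, with $k$ small compared to $n$. If $p,q\geq k$, orthogonal changes of the last $p$ rows and last $q$ columns turn $R_0$ into
\[
\begin{pmatrix}A&(BB^T)^{1/2}\\ (C^TC)^{1/2}&0\end{pmatrix}
\]
padded with zeros. Accordingly $H_\gamma$ splits into $\gamma\delta I_{p-k}$, $\gamma^{-1}\delta I_{q-k}$ and a matrix of order $4k$. Once $BB^T$ and $C^TC$ are formed, the size of the eigenvalue problems does not depend on $m$ or $n$.
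\end{remark}

\subsection{Some Consequences}
The values $\gamma=\pm1$ lead to a closed-form estimate that is at least as strong as both Weyl's inequality and (\ref{LAN}), and needs no gap condition. The comparison with a $2\times2$ matrix through Schur complements follows the treatment of off-diagonal perturbations by Li and Li \cite{LL}.

\begin{corollary}
Suppose that $\sigma=\sigma_i(R_0)>0$ and $b=\max\{\|B\|,\|C\|\}>0$. Put $a=\sigma-b^2/\sigma$, and let $\varphi(d)$ be the larger eigenvalue of $\left(\begin{smallmatrix}a&b\\ b&d\end{smallmatrix}\right)$. Then
\[
\sigma-\frac{\delta b^2}{b^2+\sigma^2}\leq\varphi(-\delta)\leq\ell_i\leq u_i\leq\varphi(\delta)
\leq\sigma+\frac{\delta b^2}{b^2+\max\{\sigma-\delta,0\}^2}.
\]
If $a\geq\delta$, the bounds $\varphi(\pm\delta)$ are attained, with $i=1$, by the matrices $\left(\begin{smallmatrix}a&b\\ b&\pm\delta\end{smallmatrix}\right)$.
\end{corollary}

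\noindent Proof. We have $\varphi(0)=\sigma$, $\varphi(d)>d$ and
\[
\varphi(d)-a=\frac{b^2}{\varphi(d)-d},\qquad
\varphi'(d)=\frac{b^2}{b^2+(\varphi(d)-d)^2}\in(0,1).
\]
So $\varphi(d)-d$ is decreasing. It is at least $\sigma$ for $d\leq0$, and at least $\max\{\sigma-\delta,0\}$ for $0\leq d\leq\delta$. Integrating $\varphi'$ gives the two outer inequalities.

After a permutation of coordinates, $H_{-1}$, $\widehat{R_0}$ and $H_1$ become the values at $d=-\delta,0,\delta$ of
\[
G(d)=\begin{pmatrix}\widehat A&J\\ J^T&dI\end{pmatrix},\qquad
J=\begin{pmatrix}0&B\\ C^T&0\end{pmatrix},\quad\|J\|=b .
\]
The matrix $G(d)-\varphi(d)I$ is congruent to the direct sum of a negative definite matrix and the Schur complement
\[
W(d)=\widehat A-aI-\frac{b^2I-JJ^T}{\varphi(d)-d},
\]
which is non-increasing in $d$. Now $W(0)$ has fewer than $i$ positive eigenvalues, hence so has $W(\delta)$. Also $W(0)$ has at least $i$ non-negative eigenvalues, hence so has $W(-\delta)$. Therefore $\lambda_i(H_1)\leq\varphi(\delta)$ and $\lambda_i(H_{-1})\geq\varphi(-\delta)$.

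The last statement holds because the norm of a symmetric $2\times2$ matrix with non-negative trace is its larger eigenvalue. \qed

\medskip
\noindent The upper end point can be approached by sparse blocks.

\begin{corollary}
Let $m\geq2$ and $0<\varepsilon<1$. There is an admissible $D'$ with $O(\varepsilon^{-2}\,i\,m\log m)$ non-zero entries such that $\sigma_i(R(D'))\geq u_i-2\varepsilon\delta$.
\end{corollary}

\noindent Proof. Drineas and Zouzias \cite{DZ} show that every $m\times m$ matrix $Y$ is within $\eta$, in operator norm, of a matrix with $O(\eta^{-2}\|Y\|_F^2\,m\log m)$ non-zero entries. The block $D$ of Theorem \ref{range} that attains $u_i$ has $\|D\|_F^2\leq i\delta^2$. Pad it with zeros, apply this result with $\eta=\varepsilon\delta$, remove the padding and divide by $1+\varepsilon$. The resulting $D'$ is admissible, and $\|D-D'\|\leq2\varepsilon\delta$. \qed

\begin{example}\label{triangular}
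The block-Givens iteration of \cite{Ku} produces block triangular matrices, and stopping it means discarding an off-diagonal block. Let $A_1$ be $k\times k$, let $A_2$ be $(m-k)\times(n-k)$, and let $i\leq\min\{k,n-k\}$. Then
\[
\max_{\|Y\|\leq\delta}\sigma_i\begin{pmatrix}A_1&Y\\0&A_2\end{pmatrix}
=\min_{1\leq j\leq i}\left\|\begin{pmatrix}\sigma_j(A_1)&\delta\\0&\sigma_{i+1-j}(A_2)\end{pmatrix}\right\| .
\]
Indeed, the positive eigenvalues of $H_\gamma$, $\gamma>0$, are now the larger eigenvalues $\alpha_j$ and $\beta_l$ of
\[
\begin{pmatrix}\gamma\delta&\sigma_j(A_1)\\ \sigma_j(A_1)&0\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}0&\sigma_l(A_2)\\ \sigma_l(A_2)&\gamma^{-1}\delta\end{pmatrix}.
\]
The $i$-th largest of these is $\min_{j\leq i}\max\{\alpha_j,\beta_{i+1-j}\}$. Interchange this minimum with the infimum over $\gamma$, and apply Theorem \ref{range} to each of the triangular $2\times2$ matrices.
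\end{example}

\begin{remark}
No sign conditions are imposed on $D$. If $D$ is known to be entrywise non-negative, the bounds remain valid, but we do not claim that they are attained.
\end{remark}

\section{Low Rank Approximation by Rescaled Truncation}
For $\gamma>0$ and $\mu>\max\{\gamma\delta,\gamma^{-1}\delta\}$ define the positive diagonal matrices
\[
S_1=(\mu I_m-\gamma\delta EE^T)^{1/2},\qquad
S_2=(\mu I_n-\gamma^{-1}\delta K^TK)^{1/2}.
\]
Merging two quadratic constraints into one weighted norm is a familiar device in optimal recovery (cf.\ \cite{MM}).

\begin{lemma}\label{scaled}
Suppose in addition that $\mu\geq\lambda_{i+1}(H_\gamma)$, and put
\[
X=S_1\,[S_1^{-1}R_0S_2^{-1}]_i\,S_2 .
\]
Then $\|R(D)-X\|\leq\mu$ for every admissible $D$.
\end{lemma}

\noindent Proof. For any $M$, put $M'=S_1^{-1}MS_2^{-1}$. Then
\[
H_\gamma(M)-\mu I=(S_1\oplus S_2)\,(\widehat{M'}-I)\,(S_1\oplus S_2).
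\]
So the number of eigenvalues of $H_\gamma(M)$ above $\mu$ equals the number of singular values of $M'$ above $1$. For $M=R_0$ this gives $\sigma_{i+1}(S_1^{-1}R_0S_2^{-1})\leq1$, that is, $\|S_1^{-1}(R_0-X)S_2^{-1}\|\leq1$. For $M=R_0-X$ it then gives $\lambda_1(H_\gamma(R_0-X))\leq\mu$. Now use (\ref{easy}) with $R_0-X$ in place of $R_0$. \qed

\medskip
\noindent Proof of Theorem \ref{minimax}. The minima defining both sides of (\ref{rho}) exist, because the functions involved are continuous and have compact sublevel sets. Lemma \ref{scaled} shows that $\rho_i\leq\mu$ for every $\mu$ greater than the right side of (\ref{rho}).

Conversely, let $\rank X\leq i$. Theorem \ref{range} for the family $R_0-X+EDK$ gives
\[
\max_{\|D\|\leq\delta}\|R(D)-X\|=\inf_{\gamma>0}\lambda_1(H_\gamma(R_0-X)).
\]
The eigenvalue on the right is no smaller than the diagonal entries $\gamma\delta$ and $\gamma^{-1}\delta$. By Weyl's inequality it is also no smaller than $\lambda_{i+1}(H_\gamma)$, since $H_\gamma=H_\gamma(R_0-X)+\widehat X$ and $\widehat X$ has at most $i$ positive eigenvalues. This proves (\ref{rho}).

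Finally, $\gamma\delta I_p$ and $\gamma^{-1}\delta I_q$ are principal submatrices of $H_\gamma$. If $i<\min\{p,q\}$, interlacing gives $\lambda_{i+1}(H_\gamma)\geq\max\{\gamma\delta,\gamma^{-1}\delta\}$, and so $\rho_i=u_{i+1}$. By Theorem \ref{range} and the Eckart--Young theorem, $u_{i+1}$ is the right side of (\ref{saddle}). \qed

\begin{remark}
The condition $i<\min\{p,q\}$ cannot be dropped from (\ref{saddle}). If $R_0=0$ and $i=\min\{p,q\}<n$, the left side is $\delta$ and the right side is $0$.
\end{remark}

\noindent Lemma \ref{scaled} yields the following procedure.

\begin{algo}
Given $A,B,C,\delta$, a rank $i<\min\{p,q\}$ and a tolerance $\varepsilon>0$:
\begin{itemize}
\item[1)] By bisection on $\mu$ with the test of Corollary \ref{poly}, find $\gamma>0$ and $\mu$ such that $\lambda_{i+1}(H_\gamma)<\mu\leq u_{i+1}+\varepsilon$.
\item[2)] Multiply the last $p$ rows of $R_0$ by $(1-\gamma\delta/\mu)^{-1/2}$ and the last $q$ columns by $(1-\delta/(\gamma\mu))^{-1/2}$.
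\item[3)] Truncate the SVD of this matrix after $i$ terms, and undo both scalings.
\end{itemize}
The output $X$ satisfies $\|R(D)-X\|\leq\rho_i+\varepsilon$ for all admissible $D$.
\end{algo}

\noindent The rescaled matrix has the same sparsity pattern as $R_0$. The cost of omitting the scaling can be determined exactly.

\begin{corollary}
The worst-case error of $[R_0]_i$ is at most $2\rho_i$. The factor $2$ cannot be lowered in general, even when $i<\min\{p,q\}$.
\end{corollary}

\noindent Proof. The error is at most $\sigma_{i+1}(R_0)+\delta$. The first term is at most $\rho_i$ because $D=0$ is admissible, and the second is at most $\rho_i$ by (\ref{rho}).

For sharpness take $i=2$, $p=q=3$, $\delta=1$, $t\geq2$ and
\[
R_0=(1+1/t)\oplus\begin{pmatrix}t^2-1&t\\ t&0\end{pmatrix}\oplus\begin{pmatrix}0&0\\0&0\end{pmatrix}.
\]
The middle summand has eigenvalues $t^2$ and $-1$. Hence $R_0-[R_0]_2=-zz^T$, where $z=(0,1,-t,0,0)^T/\sqrt{1+t^2}$. For $D=\diag(-1,0,0)$ the error of $[R_0]_2$ is at least $1+t^2/(1+t^2)$. On the other hand, keeping only the middle summand gives a matrix of rank $2$ with worst-case error $1+1/t$. Let $t\to\infty$. \qed

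\begin{remark}
By Theorem \ref{range}, the worst block for a fixed $X$ can be taken of rank at most one. So (\ref{rho}) and the optimality of the algorithm remain valid when $\delta$ is a bound on the Frobenius norm of $D$, which is cheap to compute for a sparse block. We do not claim (\ref{saddle}) in that case.
\end{remark}

\section{Two Blocks or Two Singular Values}
Theorem \ref{range} concerns one block and one singular value at a time. Unless $\mathrm P=\mathrm{NP}$, neither restriction can be removed from Corollary \ref{poly}.

\begin{theorem}\label{hard}
The following problems are NP-hard. In each, the input consists of the known entries, which are rational, the positions of the unknown blocks, a rational $\delta>0$ and an index $i$.
\begin{itemize}
\item[(i)] A matrix has two unknown blocks with no common entries, one of them contained in a single row. Decide whether blocks of norm at most $\delta$ can be inserted so that $\sigma_i\geq1$. The problem with $\sigma_i\leq1$ is NP-hard as well.
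\item[(ii)] A matrix has one unknown block. Decide whether a block of norm at most $\delta$ can be inserted so that $\sigma_1=2$ and $\sigma_i=1$.
\end{itemize}
\end{theorem}

\noindent We reduce from the NP-complete Partition problem \cite{GJ}: given $a\in\mathbb Q^N$, decide whether $\sum_j\epsilon_ja_j=0$ for some signs $\epsilon_j=\pm1$. The idea is to construct a triangular matrix, as in Example \ref{triangular}, whose extremal blocks correspond exactly to the $2^N$ choices of signs. Zero rows are added where necessary to keep the matrices tall.

We will use the fact that a non-negative rational number can be written as a sum of rational squares in polynomial time. To see this, write $j/l=jl/l^2$ and expand $jl$ in binary. Each power of two is a square or a sum of two equal squares.

Fix $\tau=\pm1$. Let $c$ and $s$ be the diagonal $N\times N$ matrices with entries
\[
c_j=\frac{(j+1)^2-\tau}{(j+1)^2+\tau},\qquad s_j=\frac{2(j+1)}{(j+1)^2+\tau}.
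\]
Then $c^2+\tau s^2=I$, all $c_j$ are positive, and $s_1>\dots>s_N>0$. Put $\delta=s_N$. The diagonal matrix $I-\tau\delta^2s^{-2}$ is non-negative. So it equals $L^TL$ for a rational matrix $L$ of polynomial size whose columns have disjoint supports. For an $N\times N$ matrix $Y$ and $y=(y_1,y_2)\in\reals^N\times\reals^N$, set
\[
T=\begin{pmatrix}c&Y\\0&L\end{pmatrix},\qquad\phi(y)=\|Ty\|^2-\|y\|^2 .
\]

\begin{lemma}\label{signs}
Let $\|Y\|\leq\delta$. The form $\tau\phi$ is non-negative on some $N$-dimensional subspace if and only if $Y=\delta\epsilon$, where $\epsilon$ is a diagonal matrix of signs. In that case $\tau\phi\leq0$ everywhere, and its zero set is
\[
Z_\epsilon=\{y:\ y_1=\tau\delta s^{-2}c\,\epsilon\,y_2\}.
\]
\end{lemma}

\noindent Proof. Completing the square in $y_1$ and using $c^2+\tau s^2=I$, we find
\begin{equation}\label{square}
\tau\phi(y)=-\|sy_1-\tau s^{-1}cYy_2\|^2+\|s^{-1}Yy_2\|^2-\delta^2\|s^{-1}y_2\|^2 .
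\end{equation}
So $\tau\phi$ has $N$ non-negative eigenvalues if and only if the contraction $U=Y/\delta$ satisfies $U^Ts^{-2}U\geq s^{-2}$. Taking determinants in this inequality gives $|\det U|\geq1$, so $U$ is orthogonal. The two sides then have the same trace, and hence are equal. Thus $U$ commutes with $s^{-2}$, whose diagonal entries are distinct, and $U$ is a diagonal matrix of signs. Conversely, for such $U$ the last two terms of (\ref{square}) cancel. \qed

\medskip
\noindent Proof of Theorem \ref{hard} (i). Pad $a$ with zeros so that $N\geq4$ is a perfect square, and scale it by a positive rational so that $\|a\|\leq\delta$. Let $v=(v_1,v_2)$, where $v_1=-\tau\delta^{-1}s^2c^{-1}a$ is fixed and $v_2$ is variable. For $\tau=1$ and $\tau=-1$ respectively, form
\[
M_+=\begin{pmatrix}T&0\\ v^T&1\end{pmatrix},\qquad M_-=\begin{pmatrix}T\\ v^T\end{pmatrix}.
\]
We claim that, for $\|Y\|\leq\delta$, each of the conditions $\sigma_{N+1}(M_+)\geq1$ and $\sigma_{N+1}(M_-)\leq1$ is equivalent to
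\begin{equation}\label{star}
Y=\delta\epsilon\ \text{ and }\ v\perp Z_\epsilon\quad\text{for some diagonal matrix of signs }\epsilon .
\end{equation}
The first condition says that $\phi(y)+(v^Ty+t)^2-t^2\geq0$ on an $(N+1)$-dimensional space of pairs $(y,t)$. Intersect this space with the hyperplane $t=-v^Ty$. We get $\phi(y)\geq(v^Ty)^2$ on an $N$-dimensional space of vectors $y$. The second condition says that $-\phi(y)\geq(v^Ty)^2$ on an $N$-dimensional space. In both cases Lemma \ref{signs} gives (\ref{star}). Conversely, if (\ref{star}) holds, then $M_+$ is isometric on $Z_\epsilon\times\reals$ and $M_-$ is isometric on $Z_\epsilon$. This proves the claim.

On $Z_\epsilon$ we have $v^Ty=(v_2-\epsilon a)^Ty_2$, so $v\perp Z_\epsilon$ means that $v_2=\epsilon a$. Now let $v_2$ range over the vectors of norm at most $\delta$ whose coordinates sum to zero. Then (\ref{star}) can be satisfied if and only if the Partition instance has a solution.

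It remains to present this range of $v_2$ as a block. Let $Q$ be the Householder reflection whose first column is $N^{-1/2}(1,\dots,1)^T$. It is rational because $N$ is a square. Multiply the second block column of $M_\pm$ by $Q$ on the right, which does not change the singular values. The variable parts become $YQ=D_1$ and $v_2^TQ=(0,D_2)$. Here $D_1$ and $D_2$ are arbitrary blocks of norm at most $\delta$, of sizes $N\times N$ and $1\times(N-1)$. \qed

\medskip
\noindent Proof of Theorem \ref{hard} (ii). Take $\tau=1$. Let $T'=(T,0)$ be $T$ with some zero columns appended, and let $v=(v_1,v_2,v_3)$ be a vector of matching length. Both the number of columns and $v$ will be fixed below, independently of $Y$. Put $\theta_1=1/5$, $\theta_2=7/5$ and
\[
M=\begin{pmatrix}T'&0&0\\ v^T&\theta_1&0\\ v^T&0&\theta_2\end{pmatrix}.
\]
The only unknown block is $Y$. Complete the squares in the last two variables. For $\mu=1,2$ this shows that $M^TM-\mu^2I$ is congruent to
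\[
\big(T'^TT'-\mu^2I+\kappa_\mu vv^T\big)\oplus(\theta_1^2-\mu^2)\oplus(\theta_2^2-\mu^2),\qquad
\kappa_\mu=\sum_{l=1}^2\frac{\mu^2}{\mu^2-\theta_l^2}.
\]
Since $\theta_1^2+\theta_2^2=2$, we have $\kappa_1=0$. Thus $M^TM-I$ is congruent to the direct sum of $\phi$, one positive square and some negative squares. By Lemma \ref{signs}, $\sigma_{N+1}(M)\geq1$ if and only if $Y=\delta\epsilon$. In that case there is one positive eigenvalue and there are $N$ zero eigenvalues, so $\sigma_{N+1}(M)=1$.

Now let $Y=\delta\epsilon$. Then $\|T'\|=1$, and $\Omega=4I-T'^TT'$ is positive definite. For $\mu=2$ both scalar summands above are negative and $\kappa_2>0$. Therefore
\[
\sigma_1(M)=2\iff\kappa_2\,v^T\Omega^{-1}v=1 .
\]
The matrix $\Omega$ is the direct sum of $4I$, on the appended coordinates, and the matrices
\[
\begin{pmatrix}4-c_j^2&-\epsilon_j\delta c_j\\ -\epsilon_j\delta c_j&3-\delta^2+\delta^2s_j^{-2}\end{pmatrix}
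=\begin{pmatrix}\alpha_j&\epsilon_j\omega_j\\ \epsilon_j\omega_j&\beta_j\end{pmatrix}^{-1},\qquad j=1,\dots,N .
\]
Here $\alpha_j,\beta_j,\omega_j$ are positive rationals that do not depend on the signs. Put
\[
\nu=\sum_j\Big(\alpha_j+\frac{\beta_ja_j^2}{\omega_j^2}\Big),\qquad
\eta=\frac1{1+\kappa_2\nu},\qquad
(v_1)_j=\eta,\qquad(v_2)_j=\frac{\eta a_j}{\omega_j}.
\]
Since $\kappa_2\eta^2\nu<1$, we can find in polynomial time a rational vector $v_3$ with $\kappa_2(\eta^2\nu+\|v_3\|^2/4)=1$. Its number of coordinates is the number of appended columns. With these choices
\[
\kappa_2\,v^T\Omega^{-1}v=1+2\kappa_2\eta^2\sum_j\epsilon_ja_j .
\]
Hence $\sigma_1(M)=2$ and $\sigma_{N+1}(M)=1$ can hold together if and only if the Partition instance has a solution. \qed

\end{document}
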